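# Reaching the Watch-Time Oracle at the Critical Level without Knowing the Grounder's Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable video grounder should return short footage that contains a matching clip with probability at least $1-\alpha$. We ask how closely this footage can track an oracle when the grounder's accuracy is unknown. CAPTURE (Asgarov et al.) competes with the oracle at a success level above a critical value $r^\star$, which equals $1-\alpha$ plus the model's over- and underestimation errors. Its guarantee has a finite-sample gap to $r^\star$, requires a known error bound, and comes with an exact algorithm only for temporal IoU thresholds of at least 0.5.

We remove all three restrictions. With $n$ calibration examples and no information about the errors, our procedure keeps distribution-free coverage and is no longer than the oracle at level exactly $r^\star$, except with probability $(1+o(1))\sqrt{(1-\alpha)\log n/(\alpha n)}$. This probability is minimax optimal, including the constant. We also determine the optimal trade-off above and below $r^\star$, and the exact finite-sample optimum at or above $r^\star$ when the error is known. A variant adapts to unknown monotone miscalibration. An $O(T^5)$ dynamic program computes the required regions on a grid of length $T$ for every IoU threshold.

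## 1. Introduction

Temporal video grounding locates the moment of a video described by a text query. Since one predicted interval may be wrong, Asgarov et al. [1] propose returning a short region that contains a matching clip with probability $1-\alpha$. They compare its duration with that of an oracle that knows the conditional distribution of the moment.

Their main theorem concerns a grounder that overestimates success by at most $\epsilon_A$ on average, and underestimates it by at most $\epsilon_L$ outside a fraction $\beta$ of inputs. With probability $1-\delta-\beta$, their method CAPTURE is no longer than the oracle at level

$$
\frac{\lceil (n+1)(1-\alpha)\rceil}{n}+\epsilon_A+\epsilon_L+\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{1}
$$

They also show that no fixed level below $r^\star=1-\alpha+\epsilon_A+\epsilon_L$ is attainable with probability tending to one.

The level in (1) is always above $r^\star$. This gap belongs to the method: at level $r^\star$, CAPTURE can lose to the oracle about half of the time, even with a perfect grounder (Supp. D). Reaching (1) also requires setting a threshold from $\epsilon_A$, which is defined through the unknown conditional distribution. We therefore ask: *can a valid method reach $r^\star$ itself without knowing the errors, and how often must it fail?*

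Our starting observation is that two small resources can be exchanged. A coverage deficit $t$ can be repaired by raising the oracle level by $t$, or by returning the whole video with probability about $t/\alpha$. We show that combining these two repairs with a downward scan over shortest regions is optimal.

We make three contributions.

- **An oracle bound with no finite-sample slack.** We reach $r^\star$ without knowing $\epsilon_A$, $\epsilon_L$ or $\beta$, and under weaker measures of error (Theorem 1). A variant remains informative for some grounders with $\epsilon_A>\alpha$, for which (1) exceeds one (Theorem 2).
- **Matching lower bounds.** We find the minimax failure probability as a function of the oracle level, with sharp constants (Theorem 3). For known error we find its exact value at every $n$, and show that adaptation has a cost (Theorem 4).
- **Exact computation at every threshold.** A polynomial-time algorithm replaces the optimization oracle assumed in [1] (Proposition 1).

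## 2. Related work

COVER [2] calibrates a grounder so that its output contains the entire moment. The matching-clip objective, the oracle benchmark and the error model used here come from [1]. Gao et al. [3] prove conditional volume bounds for unions of intervals. Like [1], they build nested sets around one optimal set whose level depends on a known error bound, and they pay a positive finite-sample slack. Ohn [4] gives a minimax theory for the coverage and shape of conformal highest-density sets, under different losses from ours.

Shortest regions at different levels need not be nested. Zhang et al. [5] restore nesting by taking cumulative unions, so their length guarantee concerns the regions before calibration. We instead use fixed-sequence testing, as in Learn then Test [6]. Zhang, Li and Bastani [7] already apply such a scan to minimum-size sets to obtain coverage, and related rules for non-monotone losses appear in [8, 9, 10]. We do not claim the scan or its validity as new. Our contribution is its comparison with the oracle and the proof that this comparison is optimal.

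Several other ingredients have precedents. Our coverage proof integrates a binomial bound of the kind used in [11]. The cutoff in Theorem 4 is a randomized form of Vovk's binary inductive randomness predictor [12]. Randomly mixing with a trivial set is a known device, whose drawbacks are discussed in [13]. Our dynamic program uses a Cartesian-tree decomposition [14], in the spirit of algorithms for priority line cover [15].

## 3. Setting

**Temporal video grounding.** We use the model of [1]. A pair $(X,Y)\sim P$ consists of a video–query input and a finite set of annotated intervals in $[0,T]$. The grounder supplies a distribution $Q(\cdot\mid x)$ on a finite pool $\mathcal P$ of spans. The *full grid* is the pool of all spans $[i,j]$ with integers $0\le i<j\le T$. Theorems 1 and 2 allow any pool and any number of annotated intervals.

**Coverage and watch duration.** For $C\subseteq\mathcal P$, let $W(C)$ be the length of the union of its spans. Fix a temporal IoU threshold $\tau\in(0,1]$. A span $I$ *matches* $y$ if $|I\cap y|\ge\tau|I\cup y|$. Put $a_\tau(C,Y)=1$ if some span of $C$ matches some interval of $Y$, and $a_\tau(C,Y)=0$ otherwise. For $\alpha\in(0,1)$, the coverage requirement is

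$$
\Pr\big(a_\tau(\widehat C(X),Y)=1\big)\ge1-\alpha. \tag{2}
$$

As in [1], this probability includes the calibration data and any internal randomness.

**Conditional success and optimal watch duration.** The true and estimated success probabilities are

$$
U_P(C\mid x)=\Pr(a_\tau(C,Y)=1\mid X=x),\qquad U_Q(C\mid x)=\sum_yQ(y\mid x)\,a_\tau(C,\{y\}).
$$

For $R\in\{P,Q\}$, define

$$
\operatorname{OPT}_R(x,r)=\min\{W(C):U_R(C\mid x)\ge r\},\qquad F_R(x,w)=\max\{U_R(C\mid x):W(C)\le w\},
$$

with $\min\emptyset=\infty$. The budget $w$ ranges over the $M$ possible values of $W$. On the full grid, $M=T+1$.

## 4. Method and guarantees

We first describe the procedure, then state its guarantees and the lower bounds. All proofs are in the supplement.

### 4.1. Algorithm and design intuition

Let $C_w(x)$ attain $F_Q(x,w)$, with ties broken by a fixed rule. For $q\in[0,1]$, the *anchor at level $q$* is $A_q(x)=C_w(x)$ with $w=\operatorname{OPT}_Q(x,q)$. Thus

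$$
U_Q(A_q(x)\mid x)\ge q,\qquad W(A_q(x))=\operatorname{OPT}_Q(x,q).
$$

CAPTURE commits to one anchor before calibration. We let calibration choose among them.

> **Algorithm 1: Anchor scan**
>
> **Input:** examples $(X_i,Y_i)_{i\le n}$, levels $\mathcal G\subseteq[0,1]$ (a finite set or the whole interval), an integer $k\ge0$, and a test input $x$.
>
> 1. Let $S(q)=\#\{i:a_\tau(A_q(X_i),Y_i)=0\}$.
> 2. Call $q\in\mathcal G$ *cleared* if $S(q')\le k$ for all $q'\in\mathcal G$ with $q'\ge q$.
> 3. Toss an independent coin with heads probability $\rho_k=\big(1-\frac{\alpha(n+1)}{k+1}\big)_+$. On heads, or if no level is cleared, return $\mathcal P$.
> 4. Otherwise return the shortest $A_q(x)$ over cleared levels $q$.

The function $S$ has at most $nM$ jumps, so the scan is a finite computation even for $\mathcal G=[0,1]$.

With $k+1=\lfloor\alpha(n+1)\rfloor$, the procedure is deterministic. A larger $k$ lets the scan pass the ideal level with high probability, and the coin restores the lost coverage. Scanning from the top avoids a multiplicity correction, because no unreliable level can be cleared before the highest unreliable one.

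### 4.2. Analysis

**Assumption 1 (Sampling).** The calibration and test examples are i.i.d. from $P$. The grounder, pool and tie-breaking rules do not depend on them.

**Assumption 2 (Realizability).** Almost surely, $a_\tau(\mathcal P,Y)=1$.

**Assumption 3 (Model error).** Let $e_\pm(x)=\max_C\big(\pm(U_Q(C\mid x)-U_P(C\mid x))\big)_+$. Then $\mathbb E e_+(X)\le\epsilon_A$ and $\Pr(e_-(X)\le\epsilon_L)\ge1-\beta$.

These are the statistical assumptions of [1]. We use the third only for comparison, since our upper bounds involve smaller quantities. Let $m(q)=\Pr(a_\tau(A_q(X),Y)=0)$, and set

$$
b=\sup_{q\in[0,1]}\{q-(1-m(q))\},\qquad d(x)=\max_w\{F_P(x,w)-F_Q(x,w)\}.
$$

The bias $b$ involves only the anchors, and errors of opposite signs on different inputs cancel in it. Taking $q=1$ shows that $b\ge0$. Since $1-m(q)=\mathbb E\,U_P(A_q(X)\mid X)\ge q-\mathbb Ee_+(X)$ and $F_P\le F_Q+e_-$, we have

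$$
b\le\mathbb Ee_+(X),\qquad d(x)\le e_-(x). \tag{3}
$$

The analysis in [1] also assumes an exact anchor solver, and supplies one for $\tau\ge1/2$. For smaller $\tau$, several separated segments can match the same span, so their contributions do not add. We resolve this case.

**Proposition 1 (Exact anchors).** *On the full grid, for every $\tau\in(0,1]$, the values $F_Q(x,w)$ and maximizers $C_w(x)$ for all $w$ can be computed with $O(T^5)$ arithmetic operations and $O(T^3)$ memory.*

For the main result, write $N=\alpha n$, $h=\sqrt{\alpha/n}$ and $\mathcal G_n=\{0,h,2h,\dots\}\cap[0,1]$. Let $\mathcal E(s)$ be the event, determined by the calibration data and the coin, that

$$
W(\widehat C(x))\le\operatorname{OPT}_P\big(x,\ 1-\alpha+b+d(x)+s\big)\quad\text{for all }x.
$$

**Theorem 1 (Coverage and watch duration at the critical level).** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

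*(a) It satisfies (2) for every $\mathcal G$ and $k$.*

*(b) Let $N\ge16$, $\mathcal G=\mathcal G_n$ and $k=\big\lfloor N+\sqrt{(1-\alpha)N\log N}+\tfrac52\sqrt N\big\rfloor$. Then*

$$
\Pr(\mathcal E(0))\ge1-\delta_n,\qquad \delta_n=\sqrt{\frac{(1-\alpha)\log N}{N}}+\frac5{\sqrt N}.
$$

*(c) Let $\mathcal G=\mathcal G_n$ and $k=\lfloor\alpha(n+1)\rfloor-1\ge0$. Put $\sigma^2=\max_{0\le z\le\alpha}z(1-z)$. For every $\delta\in(0,1)$, we have $\Pr(\mathcal E(s))\ge1-\delta$ with*

$$
s=\sqrt{\frac{2\sigma^2\log(2/\delta)}n}+\sqrt{\frac\alpha n}+\frac1n.
$$

Under Assumption 3, part (b) and (3) give

$$
\Pr\Big(W(\widehat C(X))\le\operatorname{OPT}_P(X,\ 1-\alpha+\epsilon_A+\epsilon_L)\Big)\ge1-\beta-\delta_n. \tag{4}
$$

One procedure satisfies (4) for all admissible $(\epsilon_A,\epsilon_L,\beta)$, and the bound does not depend on the video length.

Part (c) is deterministic and needs neither $\epsilon_A$ nor $\delta$ as input. For $\alpha<1/2$, its coefficient of $\sqrt{\log(1/\delta)/n}$ improves on (1) by the factor $2\sqrt{\alpha(1-\alpha)}$.

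Asgarov et al. report mean overestimation reaching 0.26, which makes (1) vacuous at $\alpha=0.2$. We can remove the part of the error caused by a monotone distortion of confidence. For an increasing bijection $g$ of $[0,1]$, put

$$
b_g=\sup_q\{g(q)-(1-m(q))\},\qquad d_g(x)=\max_w\{F_P(x,w)-g(F_Q(x,w))\}.
$$

**Theorem 2 (Unknown miscalibration).** *Under Assumptions 1 and 2, let $L=\log(n^2M)$, $\mathcal G=[0,1]$ and $k=\lceil N+\sqrt{2NL}+2L\rceil$. With probability at least $1-\sqrt{2L/N}-(2L+3)/N$,*

$$
W(\widehat C(x))\le\operatorname{OPT}_P\big(x,\ 1-\alpha+b_g+d_g(x)\big)\quad\text{for all }x\text{ and all }g.
$$

For example, on the full grid, let $P(\cdot\mid x)$ put fixed masses $p_1>\dots>p_J>0$ on distinct unit spans whose positions depend on $x$. Let $Q\propto P^\gamma$ with $\gamma>1$. A region of duration $w\le J$ matches at most $w$ of these spans, and $C_w(x)$ matches the top $w$. Choosing $g$ with $g(F_Q(x,w))=F_P(x,w)$ gives $b_g=d_g=0$, so Theorem 2 reaches the oracle at level $1-\alpha$. In contrast, $e_+\to1-p_1$ as $\gamma\to\infty$, so (1) becomes vacuous whenever $p_1<1-\alpha$.

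We now turn to optimality. Fix $\alpha$, $\tau$ and any $K\ge1$, and use the full grid with $T\ge(\lfloor K/\tau\rfloor+1)^2$. A possibly randomized procedure is *valid* if it satisfies (2) for every $Q$ and every realizable $P$. For $\epsilon=(\epsilon_A,\epsilon_L)$, let

$$
\operatorname{Fail}(\widehat C,\epsilon,s)=\sup_{(P,Q)}\Pr\Big(W(\widehat C(X))>K\operatorname{OPT}_P(X,\ 1-\alpha+\epsilon_A+\epsilon_L+s)\Big),
$$

where the supremum is over realizable pairs satisfying Assumption 3 with $\beta=0$. Taking infima over valid procedures, the risks for unknown and known errors are

$$
\mathcal R_n(s)=\inf_{\widehat C}\sup_\epsilon\operatorname{Fail}(\widehat C,\epsilon,s),\qquad \mathcal R_n^{\rm known}(s)=\sup_\epsilon\inf_{\widehat C}\operatorname{Fail}(\widehat C,\epsilon,s).
$$

Write $\operatorname{kl}$ for the Bernoulli relative entropy, and let $\ell_n=\sqrt{\alpha(1-\alpha)\log n/n}$.

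**Theorem 3 (Minimax failure probability).** *Let $s_n$ stay in a compact subset of $(\alpha-1,\alpha)$.*

*(a) If $\limsup s_n/\ell_n<1$, then*

$$
\mathcal R_n(s_n)=(1+o(1))\,\frac{\ell_n-s_n}{\alpha+\ell_n-s_n}.
$$

*(b) If $\liminf s_n/\ell_n\ge1$, then*

$$
\mathcal R_n(s_n)=\exp\big(-(1+o(1))\,n\operatorname{kl}(\alpha\,\|\,\alpha-s_n)\big).
$$

*Algorithm 1 with levels $\mathcal G_n$ and a suitable $k$ attains both bounds.*

At $s_n=0$ this gives $\mathcal R_n(0)\sim\delta_n$, so Theorem 1(b) has the best leading constant. Since $K$ is arbitrary, allowing a constant-factor loss in watch duration does not reduce this probability.

In the original setting of known $\epsilon_A$, the optimum can be written exactly. With $\xi$ an independent uniform variable on $[0,1]$, define

$$
H_c(z)=\Pr(\operatorname{Bin}(n,z)+\xi\le c),\qquad c_n=\max\Big\{c\in[0,n+1]:\max_{z\in[0,1]}zH_c(z)\le\alpha\Big\}.
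$$

**Theorem 4 (Exact optimum for known error).** *For every $n$ and $s\in[0,\alpha)$,*

$$
\mathcal R_n^{\rm known}(s)=1-H_{c_n}(\alpha-s).
$$

*Moreover, $\mathcal R_n^{\rm known}(0)\le\frac1{2\sqrt N}+\frac1N$.*

Thus, at the critical level, not knowing the error multiplies the failure probability by at least a constant times $\sqrt{\log n}$.

## 5. Limitations and conclusion

**Limitations.** Coverage is marginal. In Theorems 1(b) and 2 it also averages over a coin that sometimes returns the whole video. That probability is appreciable for small $n$, where Theorem 1(c) is the more useful choice. Our minimax risks take the worst case over error levels, so a fixed positive error may permit a faster rate. The dynamic program is slower than the $O(T^3)$ program of [1] where that one applies. We report no experiments and do not know how small $b_g$ and $d_g$ are for current grounders.

**Conclusion.** The critical oracle level can be reached in finite samples, without knowing the grounder's error, and in polynomial time at every IoU threshold. The remaining failure probability is asymptotically the smallest that any valid method can guarantee.

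# Supplementary Material

## A. Proof of Theorem 1

### A.1. Coverage

Let $\bar m$ be the supremum of $m(q)$ over cleared levels, with $\bar m=0$ if there are none. Fix $z\in(0,1)$ and let $\mathcal B=\{q\in\mathcal G:m(q)>z\}$. If $\mathcal B$ is empty, then $\bar m\le z$. Otherwise choose a deterministic nondecreasing sequence $q_j\in\mathcal B$ such that each element of $\mathcal B$ is at most some $q_j$.

Every level above a cleared level is cleared. Hence $\{\bar m>z\}$ is the increasing union of the events that $q_j$ is cleared. Each of these has probability at most $\Pr(S(q_j)\le k)\le\Pr(\operatorname{Bin}(n,z)\le k)$. Each binomial point mass integrates over $z$ to $1/(n+1)$, so

$$
\mathbb E\bar m\le\int_0^1\Pr(\operatorname{Bin}(n,z)\le k)\,dz\le\frac{k+1}{n+1}.
$$

Now fix calibration data for which some level is cleared. Take a nonincreasing sequence of cleared levels $q'_j$ that is eventually at or below each cleared level. For every $x$, the anchor $A_{q'_j}(x)$ eventually equals the set in Line 4. By bounded convergence, that set misses with probability $\lim_jm(q'_j)\le\bar m$.

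The pool $\mathcal P$ almost surely succeeds. The total miss probability is therefore at most $(1-\rho_k)(k+1)/(n+1)\le\alpha$. This proves (a).

### A.2. Two lemmas

With binomial parameters clipped to $[0,1]$, define

$$
B_k(v)=\sum_{j\ge0}\Pr\big(\operatorname{Bin}(n,v-jh)>k\big).
$$

**Lemma S1.** *For $\mathcal G=\mathcal G_n$ and $s>\alpha-1$, the event $\mathcal E(s)$ fails with probability at most $\rho_k+B_k(\alpha-s+h)$.*

*Proof.* Let $q^\star=1-\alpha+b+s>0$. If $U_P(C\mid x)\ge q^\star+d(x)$, then

$$
F_Q(x,W(C))\ge F_P(x,W(C))-d(x)\ge q^\star.
$$

Consequently,

$$
\operatorname{OPT}_Q(x,q^\star)\le\operatorname{OPT}_P(x,q^\star+d(x)). \tag{5}
$$

If $q^\star>1$, both sides are infinite and $\mathcal E(s)$ holds. Otherwise let $q^-$ be the largest grid level at most $q^\star$. For each grid level $q^-+jh$,

$$
m(q^-+jh)\le1-q^--jh+b\le\alpha-s+h-jh.
$$

By a union bound, $q^-$ is cleared except with probability $B_k(\alpha-s+h)$. If it is cleared and the coin shows tails, then $W(\widehat C(x))\le\operatorname{OPT}_Q(x,q^-)\le\operatorname{OPT}_Q(x,q^\star)$ for all $x$. Apply (5). ∎

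Put $\Gamma(v)=\sum_{j\ge0}e^{-j^2\alpha/(2v)}$. Then $\Gamma(v)\le\Gamma(1)<\infty$ on $(0,1]$. For $v\le5\alpha/4$, we have $\Gamma(v)\le\sum_{j\ge0}e^{-0.4j^2}<2$.

**Lemma S2.** *Let $0<v<1$.*

*(i) If $v\le\kappa\le\min\{1,(k+1)/n\}$, then $B_k(v)\le\Gamma(v)e^{-n\operatorname{kl}(\kappa\|v)}$.*

*(ii) Let $L>0$ and $t=\sqrt{2Lv(1-v)/n}+2L/n$. Then $\Pr(\operatorname{Bin}(n,v)\ge n(v+t))\le e^{-L}$. If $k+1\ge n(v+t)$, then also $B_k(v)\le\Gamma(v)e^{-L}$.*

*Proof.* For $0<z\le\kappa\le1$, Chernoff's bound is $\Pr(\operatorname{Bin}(n,z)\ge n\kappa)\le e^{-n\operatorname{kl}(\kappa\|z)}$, where

$$
\operatorname{kl}(\kappa\|z)=\int_z^\kappa\frac{\kappa-p}{p(1-p)}\,dp. \tag{6}
$$

Terms of $B_k(v)$ with $v-jh\le0$ vanish. For the others, the integrand is at least $(v-p)/v$ on $[v-jh,v]$, so

$$
n\operatorname{kl}(\kappa\|v-jh)\ge n\operatorname{kl}(\kappa\|v)+\frac{j^2\alpha}{2v}.
$$

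Summing proves (i).

In (ii), both quantities vanish if $v+t>1$. Otherwise take $\kappa=v+t$. Then (6) gives $\operatorname{kl}(\kappa\|v)\ge t^2/(2(v+t)(1-v))$. The choice of $t$ gives $nt^2\ge2Lv(1-v)+2Lt$. Hence $n\operatorname{kl}(\kappa\|v)\ge L$, and both claims follow. ∎

### A.3. Watch duration

For (b), let $v=\alpha+h$. Then $nv=N+\sqrt N$ and $v\le5\alpha/4$. If $v\ge1$, then $k\ge n$ and $B_k(v)=0$. Otherwise apply Lemma S2(ii) with $L=\frac12\log N$. Using $\log N\le\sqrt N$,

$$
nt\le\sqrt{(1-\alpha)(N+\sqrt N)\log N}+\log N\le\sqrt{(1-\alpha)N\log N}+\tfrac32\sqrt N.
$$

Thus $k+1\ge n(v+t)$, and $B_k(v)\le2/\sqrt N$. Also,

$$
\rho_k\le\frac{k+1-N}N\le\sqrt{\frac{(1-\alpha)\log N}N}+\frac3{\sqrt N}.
$$

Lemma S1 proves (b).

For (c), we have $\rho_k=0$. Put $\kappa=\alpha-1/n\le(k+1)/n$ and $v=\alpha-s+h$. If $v\le0$, then $B_k(v)=0$. Otherwise (6) gives

$$
n\operatorname{kl}(\kappa\|v)\ge\frac{n(\kappa-v)^2}{2\sigma^2}=\log\frac2\delta.
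$$

Lemma S2(i) gives $B_k(v)\le\delta$, and Lemma S1 finishes the proof. ∎

## B. Proof of Theorem 2

Consider the at most $nM$ random levels $q_{i,w}=F_Q(X_i,w)$. Call $(i,w)$ *bad* if $m(q_{i,w})\le\alpha$ and $S(q_{i,w})>k$. In that case, at least $k$ examples other than $i$ are missed at level $q_{i,w}$. These examples are independent of $X_i$. Conditioning on $X_i$ and using Lemma S2(ii),

$$
\Pr\big((i,w)\text{ is bad}\big)\le\Pr(\operatorname{Bin}(n,\alpha)\ge k)\le e^{-L}.
$$

So no pair is bad and the coin shows tails, except with probability at most

$$
\frac1n+\rho_k\le\frac1N+\frac{\sqrt{2NL}+2L+2}{N}.
$$

Work on this event and fix $g$. Any $C$ with $U_P(C\mid x)\ge1-\alpha+b_g+d_g(x)$ satisfies $g(F_Q(x,W(C)))\ge1-\alpha+b_g$. If $1-\alpha+b_g>1$, there is no such $C$, and the claim is trivial. Otherwise, since $b_g\ge0$, we may set $q^\star=g^{-1}(1-\alpha+b_g)$. Then

$$
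\operatorname{OPT}_Q(x,q^\star)\le\operatorname{OPT}_P(x,1-\alpha+b_g+d_g(x)),
$$

and it remains to show that $q^\star$ is cleared.

For $q\in[q^\star,1]$, let $q'$ be the smallest $q_{i,w}$ that is at least $q$. It exists because the largest budget gives $q_{i,w}=1$. For all $i$ and $w$, we have $F_Q(X_i,w)\ge q$ exactly when $F_Q(X_i,w)\ge q'$. The calibration anchors at $q$ and $q'$ therefore coincide, and $S(q)=S(q')$. Finally, $m(q')\le1-g(q')+b_g\le\alpha$, so $S(q')\le k$ because no pair is bad. ∎

## C. Proof of Theorem 3

In part (a), by passing to subsequences, we may assume $s_n/\ell_n\to\theta\in[-\infty,1)$. In part (b), put $E_n=n\operatorname{kl}(\alpha\|\alpha-s_n)$. Pinsker's inequality gives $E_n\ge2ns_n^2$. Taylor expansion and monotonicity in $s_n$ give $E_n\ge(\frac12-o(1))\log n$.

### C.1. Upper bounds

By (3), it suffices to bound the failure probability of $\mathcal E(s_n)$. Let $v=\alpha-s_n+h$.

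For (a), take $t$ from Lemma S2(ii) with $L=\frac12\log n$, and let $k=\lfloor n(v+t)\rfloor$. Then $B_k(v)=O(n^{-1/2})=o(\ell_n-s_n)$. If $\theta$ is finite, then $t\sim\ell_n$. Otherwise $t=o(|s_n|)$. In both cases,

$$
\frac{k+1}n=\alpha+(1+o(1))(\ell_n-s_n).
$$

Now use $\rho_k\le(1-\alpha n/(k+1))_+$ in Lemma S1.

For (b), take $k=\lfloor\alpha(n+1)\rfloor-1$ and $\kappa=\alpha-1/n$. Between $(\kappa,v)$ and $(\alpha,\alpha-s_n)$, both partial derivatives of $\operatorname{kl}$ are $O(s_n)$. Hence

$$
n\operatorname{kl}(\kappa\|v)=E_n+O\big(ns_n(h+1/n)\big)=(1+o(1))E_n.
$$

Lemmas S1 and S2(i) give the bound.

### C.2. The hard instances

Let $D=\lfloor K/\tau\rfloor+1$ and $y_i=[0,D^i]$ for $i=0,1,2$. A span matching $y_i$ has length at least $\tau D^i$. Therefore a set with $W\le K$ misses $y_1$, and a set with $W\le KD$ misses $y_2$.

Use a single input. For a parameter $\lambda\in[0,1]$, let $P_z$ give the annotations $y_0,y_1,y_2$ the probabilities

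$$
1-z,\qquad \lambda z,\qquad(1-\lambda)z.
$$

Let $u=\alpha-s_n$. For $v\in[u,1)$ chosen below, set

$$
\gamma=v-u,\qquad\lambda=\min\{1,3\gamma/v\},\qquad Q=P_u.
$$

Fix a valid procedure, let $R=\sup_\epsilon\operatorname{Fail}(\widehat C,\epsilon,s_n)$, and put $p_z=\Pr_{P_z}(W(\widehat C)>K)$.

The pair $(P_u,Q)$ has zero error, and $\{y_0\}$ has success probability $1-u$ and duration 1. Hence $p_u\le R$.

For $(P_v,Q)$, both errors are at most the total variation distance $\gamma$. If $\lambda<1$, the set $\{y_0,y_1\}$ has duration $D$ and success probability

$$
1-v+3\gamma=1-\alpha+2\gamma+s_n.
$$

So $\Pr_{P_v}(W(\widehat C)>KD)\le R$ whenever $\lambda<1$.

The test annotation is independent of the output. Validity under $P_v$ thus implies $\alpha\ge\lambda v(1-p_v)+(1-\lambda)v(1-R)$. Since $\lambda v\le3\gamma$,

$$
v-\alpha\le3\gamma\,p_v+vR. \tag{7}
$$

We next bound $p_v$ when $\gamma>0$. Let $\Lambda$ be the log-likelihood ratio of $P_v^n$ to $P_u^n$. Under $P_v$, it has mean $I_n=n\operatorname{kl}(v\|u)$ and variance

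$$
nv(1-v)\log^2\frac{v(1-u)}{u(1-v)}.
$$

If $u$ and $v$ stay in a compact subset of $(0,1)$, this variance is $O(n\gamma^2)=O(I_n)$. Fix $\eta>0$ and suppose $I_n\to\infty$. Chebyshev's inequality gives $\Pr_{P_v}(\Lambda>(1+\eta)I_n)=o(1)$. Changing measure on the complementary event and using $p_u\le R$,

$$
p_v\le e^{(1+\eta)I_n}R+o(1). \tag{8}
$$

### C.3. Lower bounds

*Part (a), $\theta=-\infty$.* Take $v=u$. Then (7) gives $R\ge-s_n/(\alpha-s_n)$, which is asymptotic to the claimed value.

*Part (a), $\theta$ finite.* Fix $\theta'\in(\max\{\theta,0\},1)$ and take $v=u+\theta'\ell_n$. Then $I_n\sim\frac12\theta'^2\log n$. Choose $\eta$ with $(1+\eta)\theta'^2<1$. We may assume $R\le(1-\theta)\ell_n/\alpha$, since otherwise the bound already holds. Then (8) gives $p_v\to0$, and (7) gives

$$
R\ge(\theta'-\theta-o(1))\,\ell_n/\alpha.
$$

Let $\theta'\uparrow1$.

*Part (b).* Take $v=\alpha+\eta s_n$ for a small fixed $\eta>0$. Then

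$$
0\le I_n-E_n=n\int_\alpha^v\log\frac{z(1-u)}{u(1-z)}\,dz=O(\eta ns_n^2)=O(\eta E_n),
$$

with constants independent of $\eta$ and $n$. Inequality (7) gives $\eta s_n\le3(1+\eta)s_np_v+R$, so one of two cases holds.

- If $R\ge\eta s_n/2$, then $R\ge n^{-1/2}\ge e^{-(1+o(1))E_n}$ for large $n$.
- Otherwise $p_v\ge\eta/(6(1+\eta))$. By (8), $R$ is then at least a positive constant times $e^{-(1+\eta)I_n}$ for large $n$.

In both cases, $\log(1/R)\le(1+O(\eta)+o(1))E_n$. Let $\eta\downarrow0$. ∎

## D. Proof of Theorem 4

The maximum defining $c_n$ exists because $H_c(z)$ is jointly continuous and $H_0=0$.

**Upper bound.** Let $q=1-\alpha+\epsilon_A+s$. As in (5), $\operatorname{OPT}_Q(X,q)\le\operatorname{OPT}_P(X,q+\epsilon_L)$ almost surely. If $q>1$, both sides are infinite, and we return $\mathcal P$.

Otherwise return $A_q(x)$ when $S(q)+\xi\le c_n$, and return $\mathcal P$ when it is not. For any realizable $P$, the miss probability is $m(q)H_{c_n}(m(q))\le\alpha$, so the rule is valid. Under Assumption 3, $m(q)\le\alpha-s$. The anchor is then returned with probability at least $H_{c_n}(\alpha-s)$.

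**Lower bound.** Use the laws $P_z$ of Supp. C.2 with $\lambda=1$, and take $Q=P_u$ with $u=\alpha-s$. The calibration data are $n$ Bernoulli($z$) observations. For a valid procedure, let $\psi(z)=\Pr_{P_z}(W(\widehat C)\le K)$. Validity gives $z\psi(z)\le\alpha$ for all $z$.

Choose $c$ with $H_c(u)=\psi(u)$. By the Neyman–Pearson lemma, $H_c(z)\le\psi(z)$ for $z\ge u$. Hence $zH_c(z)\le\alpha$ for $z\ge u$, and the same holds for $z<u$ because $u\le\alpha$. It follows that $c\le c_n$, so

$$
1-\psi(u)\ge1-H_{c_n}(u). \tag{9}
$$

The left side is at most $\operatorname{Fail}(\widehat C,(0,0),s)$. This proves the formula.

**The bound at $s=0$.** The derivation of (9) applies to any randomized test whose acceptance probability satisfies $z\psi(z)\le\alpha$. For $S\sim\operatorname{Bin}(n,z)$, accept with probability $\min\{1,\alpha(n+1)/(S+1)\}$. This test qualifies because $z\,\mathbb E[1/(S+1)]\le1/(n+1)$. At $z=\alpha$,

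$$
1-\psi(\alpha)\le\frac{\mathbb E(S-N)_++1}N\le\frac1{2\sqrt N}+\frac1N.\qquad∎
$$

**CAPTURE at the critical level.** Take $P=Q=P_\alpha$ in this family, so that $r^\star=1-\alpha$ and the oracle duration is 1. For any anchor threshold, CAPTURE's quantile rule returns a set that matches at least $\lceil(n+1)(1-\alpha)\rceil$ calibration annotations. By the central limit theorem, fewer than this many equal $y_0$ with probability tending to $1/2$. On that event the output matches $y_1$, so its duration exceeds $K$.

## E. Proof of Proposition 1

**Reduction to segments.** For a grid span $y=[y^-,y^+]$, define

$$
\mu_y=\lceil\tau|y|\rceil,\qquad l_y=y^-+\mu_y,\qquad r_y=y^+-\mu_y.
$$

A grid segment $I=[u,v]$ *serves* $y$ if it contains a grid span matching $y$. This holds exactly when $|I\cap y|\ge\mu_y$: any matching span overlaps $y$ by at least $\tau|y|$, and conversely $I\cap y$ is then a match. Equivalently,

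$$
v\ge l_y,\qquad u\le r_y,\qquad v-u\ge\mu_y. \tag{10}
$$

For integers $0\le i\le j\le T$, let $\mathcal Y(i,j)=\{y:l_y>i,\ r_y<j\}$. Consider families of grid segments in $[i,j]$ with disjoint interiors and total length at most $w$. Let $V(i,j,w)$ be the largest $Q$-mass of spans in $\mathcal Y(i,j)$ served by such a family.

Every span belongs to $\mathcal Y(0,T)$. The connected components of the union of a set $C$ serve everything that $C$ matches. Conversely, the set of all grid spans inside the segments of a family has the same duration and matches everything served. Hence $V(0,T,w)=F_Q(x,w)$.

**Recurrence.** Let $G(i,u,v,j)$ be the mass of spans in $\mathcal Y(i,j)$ served by $[u,v]$. We claim that

$$
V(i,j,w)=\max_{\substack{i\le u<v\le j,\ \ w_1,w_2\ge0\\ w_1+w_2+v-u=w}}\big\{V(i,u,w_1)+G(i,u,v,j)+V(v,j,w_2)\big\}, \tag{11}
$$

where all variables are integers and an empty maximum is zero.

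For "$\ge$", combine $[u,v]$ with optimal families for the two subproblems. All counted spans lie in $\mathcal Y(i,j)$. A span counted on the left has $r_y<u$, so by (10) it is served neither by $[u,v]$ nor by a segment in $[v,j]$. A span counted on the right has $l_y>v$, so it is not served by $[u,v]$. No span is counted twice.

For "$\le$", take an optimal family. If it is empty, there is nothing to prove. Otherwise let $I=[u,v]$ be a *longest* segment in it. Suppose $y\in\mathcal Y(i,j)$ is served by another segment $[u',v']$ but not by $I$. Then $v-u\ge v'-u'\ge\mu_y$, so $I$ violates one of the first two conditions of (10).

- If $[u',v']$ lies to the left of $I$, then $v>v'\ge l_y$. Hence $r_y<u$, and $y\in\mathcal Y(i,u)$.
- If it lies to the right, then $u<u'\le r_y$. Hence $l_y>v$, and $y\in\mathcal Y(v,j)$.

Thus every served span is accounted for by $I$, by the left subfamily in the left subproblem, or by the right subfamily in the right subproblem. Assigning any unused budget to $w_2$ proves (11).

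**Running time.** By (10), $G(i,u,v,j)$ is the mass of the box

$$
\{i<l_y\le v,\quad u\le r_y<j,\quad\mu_y\le v-u\}.
$$

A prefix-sum table of size $O(T^3)$ gives this mass in constant time. Process the windows $[i,j]$ by increasing length, and for each compute

$$
V'(v,w')=\max_{\max\{i,\,v-w'\}\le u<v}\big\{V(i,u,w'-v+u)+G(i,u,v,j)\big\},
$$

$$
V(i,j,w)=\max_{i<v\le j,\ 1\le w'\le w}\big\{V'(v,w')+V(v,j,w-w')\big\}.
$$

Each step costs $O(T^3)$ per window, and there are $O(T^2)$ windows. The table $V'$ is discarded after each window, so memory is $O(T^3)$. Backtracking recovers an optimal family for each $w$, and hence $C_w(x)$. ∎
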